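\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ellmax}{{\ell_{\max}}}
\newcommand{\Finf}{F_{\mathrm{inf}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Delayed Multilevel Monte Carlo\\ in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The delayed multilevel Monte Carlo (MLMC) estimator of Ishikawa lowers the parallel complexity of stochastic gradient descent (SGD) by refreshing the expensive levels of the gradient only occasionally.
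Its convergence for smooth non-convex objectives was established through a recursion for the gradient error, which takes several pages to derive and solve.
We give a proof that needs no recursion.
It adds two elementary inequalities, both valid on every sample path, and then takes one expectation.
The argument recovers the original theorem in full, improves its constants, and removes the factor $\log T$ from the step size condition and from the rate after $T$ iterations.
\end{abstract}

\section{Introduction}

This paper concerns SGD for objectives that are evaluated by sequential simulation, as in the training of neural stochastic differential equations.
For such objectives, the multilevel Monte Carlo (MLMC) method \citep{heinrich,giles} estimates the gradient from many coarse simulations and a few fine ones, and its effect on the total cost of SGD was analyzed by \citet{hu}.
On a parallel machine, however, every iteration still has to wait for the finest simulation.
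The delayed MLMC method of \citet{ishikawa} avoids most of this waiting by keeping the fine-level gradients for many iterations.

The main theorem of \citep{ishikawa} bounds the average squared gradient norm along the iterates of this method.
Its proof estimates the gradient error at each step in terms of the errors at all earlier steps.
The resulting recursion is solved by strong induction, with bounds on harmonic sums and their convolutions, and the solution is inserted into a convergence lemma for biased SGD.
We know of no other proof of the theorem.

We show that none of this machinery is needed if the whole trajectory is treated as a single vector.
Let $v$ be the sequence of true gradients and $g$ the sequence of their delayed estimates.
Smoothness bounds $2\langle v,g\rangle$, and the triangle inequality bounds $\|v-g\|^2$.
Each bound contains the unknown quantity $\frac12\|g\|^2$.
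Since the two left-hand sides add up to $\|v\|^2+\|g\|^2$, the unknown cancels and leaves the desired bound on $\|v\|^2$.

The tools we use are classical, and we record their origins before going on.
Absorbing delay errors into the sum of squared steps goes back at least to the analysis of asynchronous gradient methods in \citep[Section~7.5]{bertsekas}.
Measuring a delay error in a norm on whole sequences is the small-gain viewpoint of control theory; see, for example, \citep{kao}.
Expanding the inner product in the descent inequality into three squares, and keeping the negative one, is a standard step that appears in LAG \citep[Lemma~2]{lag} and PAGE \citep{page}.

Apart from \citep{ishikawa}, the closest results concern incremental aggregated gradient methods \citep{blatt,tseng}, of which delayed MLMC is a noisy variant.
LAG already exploits the fact that components with small smoothness constants can be refreshed rarely, but it uses exact gradients and an adaptive refresh rule.
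\citet{sun} treat non-convex objectives with square-summable noise, under a step size inversely proportional to the largest delay, which here is exponential in the number of levels.
These two analyses, like the recent short analysis of \citet{zhu}, construct a Lyapunov function.
Our contribution is a direct proof for delayed MLMC, in which each delay is paired with the smoothness constant of its own level and no Lyapunov function is required.

\section{Background on Multilevel Monte Carlo}

We work in the setting of \citep{ishikawa}.
Let $\hat F_\ell(x,\xi)$, for $\ell=0,\ldots,\ellmax$, be simulations of increasing accuracy with parameter $x\in\RR^m$ and random input $\xi$, and let $F_\ell(x)=\EE_\xi\hat F_\ell(x,\xi)$.
The objective is $F:=F_\ellmax$.
We write $K:=\ellmax+1$ for the number of levels, and $\sum_\ell$ for a sum over them.
With $\hat F_{-1}=F_{-1}=0$, define
\[
\Delta_\ell\hat F:=\hat F_\ell-\hat F_{\ell-1},
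\qquad
\Delta_\ell F:=F_\ell-F_{\ell-1},
\qquad\text{so that}\qquad
F=\sum_\ell\Delta_\ell F.
\]
As is implicit in \citep{ishikawa}, gradients commute with $\EE_\xi$, so $\nabla\Delta_\ell\hat F(x,\xi)$ is an unbiased estimator of $\nabla\Delta_\ell F(x)$.
One sample at level $\ell$ costs $\Ocal(2^{c\ell})$ for a constant $c\ge0$.

\begin{assumption}[Variance Decay]\label{assum:variance}
For some $M\ge0$ and $b>c$, every level $\ell$ and every $x$ satisfy
\[
\EE_\xi\bigl\|\nabla\Delta_\ell\hat F(x,\xi)-\nabla\Delta_\ell F(x)\bigr\|^2\le 2^{-b\ell}M.
\]
\end{assumption}

Given an effective batch size $N$, level $\ell$ uses $N_\ell:=\bigl\lceil N2^{-(b+c)\ell/2}/\sum_{k=0}^{\ellmax}2^{-(b+c)k/2}\bigr\rceil$ independent samples.
Their average has variance at most $2^{-b\ell}M/N_\ell$, and dropping the ceiling gives
\begin{equation}\label{eq:Mprime}
\sum_\ell\frac{2^{-b\ell}M}{N_\ell}
\le M':=\frac MN\Bigl(\sum_\ell2^{-(b+c)\ell/2}\Bigr)\Bigl(\sum_\ell2^{-(b-c)\ell/2}\Bigr).
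\end{equation}
Since $b>c\ge0$, we have $M'=\Ocal(M/N)$ uniformly in $\ellmax$.

\section{SGD with the Delayed MLMC Estimator}

The delayed method draws a new batch at level $\ell$ whenever $t$ is a multiple of $p_\ell:=\lfloor2^{d\ell}\rfloor$, where $d>0$ is the exponent in Assumption~\ref{assum:smoothness} below.
The batch in use at step $t$ therefore dates from step $\tau_\ell(t):=p_\ell\lfloor t/p_\ell\rfloor$, and
\begin{equation}\label{eq:delay}
0\le t-\tau_\ell(t)\le p_\ell\le2^{d\ell}.
\end{equation}
Starting from a fixed $x_0$, with step size $\alpha>0$ and independent copies $\xi_{s,\ell,n}$ of $\xi$, Algorithm~1 of \citep{ishikawa} is the iteration
\begin{equation}\label{eq:algorithm}
x_{t+1}=x_t-\alpha g_t,
\qquad
g_t:=\sum_\ell\frac1{N_\ell}\sum_{n=1}^{N_\ell}
\nabla\Delta_\ell\hat F\bigl(x_{\tau_\ell(t)},\xi_{\tau_\ell(t),\ell,n}\bigr).
\end{equation}
Let $\eps_{t,\ell}$ be the $\ell$-th batch average in \eqref{eq:algorithm} minus $\nabla\Delta_\ell F(x_{\tau_\ell(t)})$.
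The estimator is then a sum of old exact gradients plus sampling noise:
\begin{equation}\label{eq:split}
g_t=\sum_\ell\nabla\Delta_\ell F(x_{\tau_\ell(t)})+\eps_t,
\qquad
\eps_t:=\sum_\ell\eps_{t,\ell}.
\end{equation}

\section{Theoretical Guarantee}

The remaining hypothesis of \citep{ishikawa} says that the gradients of finer levels vary more slowly.

\begin{assumption}[Smoothness Decay]\label{assum:smoothness}
For some $L,d>0$, every level $\ell$ and all $x,y$ satisfy
\[
\|\nabla\Delta_\ell F(x)-\nabla\Delta_\ell F(y)\|\le2^{-d\ell}L\|x-y\|.
\]
\end{assumption}

We take $\Finf:=\inf_xF(x)$ to be finite, since the bounds below are otherwise vacuous.
Our result, proved in Appendix~\ref{app:analysis}, is the following.

\begin{theorem}[Convergence of Delayed MLMC]\label{thm:main}
Let Assumptions~\ref{assum:variance} and~\ref{assum:smoothness} hold, and let $0<\alpha\le\frac1{2KL}$.
For every $T\ge1$, the iterates \eqref{eq:algorithm} satisfy
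\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla F(x_t)\|^2
\le\frac{2(F(x_0)-\Finf)}{\alpha T}+2KM'.
\]
\end{theorem}

The original statement has a stronger step size condition and a weaker conclusion.

\begin{corollary}[Theorem~1 of \citep{ishikawa}]\label{cor:original}
Let Assumptions~\ref{assum:variance} and~\ref{assum:smoothness} hold, let $T\ge1$, and put $S:=\sum_{\ell=0}^\infty2^{-d\ell}$ and $L':=SL$.
If $0<\alpha\le\min\{\frac1{8L'},\frac\beta L\}$ with $0<\beta\le\frac1{12KS\log(2T+1)}$, then
\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla F(x_t)\|^2
\le\frac{8(F(x_0)-\Finf)}{\alpha T}+\Bigl(24\ellmax+\frac{49}2\Bigr)M'.
\]
At the largest admissible step size, the right-hand side is $\Ocal\bigl((\frac{\log T}T+\frac MN)K\bigr)$.\footnote{This is also the step size at which \citep{ishikawa} derives the rate. Constants in $\Ocal$ may depend on $L$, $b$, $c$, $d$ and $F(x_0)-\Finf$.}
\end{corollary}

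Table~\ref{tab:comparison} compares the guarantees.
Its last row uses the independence of the levels, which Theorem~\ref{thm:main} does not need, to remove the factor $K$ from the variance term.
The algorithm, and hence the standard and parallel complexity per iteration, is the same in all three rows.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
& Largest step size & Variance term & Convergence rate\\
\hline
\citet{ishikawa} & $\frac1{12KL'\log(2T+1)}$ & $(24K+\frac12)M'$ & $\Ocal\bigl(\frac{K\log T}T+\frac{KM}N\bigr)$\\
Theorem~\ref{thm:main} & $\frac1{2KL}$ & $2KM'$ & $\Ocal\bigl(\frac KT+\frac{KM}N\bigr)$\\
Remark~\ref{rem:orthogonal} & $\frac1{2KL}$ & $2M'$ & $\Ocal\bigl(\frac KT+\frac MN\bigr)$\\
\hline
\end{tabular}
\caption{Bounds on $\frac1T\sum_{t<T}\EE\|\nabla F(x_t)\|^2$ for delayed MLMC with $K=\ellmax+1$ levels. Each rate is evaluated at the step size in its row.}
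\label{tab:comparison}
\end{table}

\section{Conclusions}

We have derived the convergence theorem for delayed MLMC from the descent inequality and the triangle inequality.
The proof uses the refresh schedule only through \eqref{eq:delay}: at each level, the delay times the smoothness constant is at most $L$.
It also shows that the step size need not depend on the number of iterations, and that the method has the same $1/T$ optimization term as standard MLMC up to a factor of order $K$.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1989)]{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Parallel and Distributed Computation: Numerical Methods}.
Prentice Hall, 1989.

\bibitem[Blatt et~al.(2007)]{blatt}
D.~Blatt, A.~O. Hero, and H.~Gauchman.
A convergent incremental gradient method with a constant step size.
\emph{SIAM Journal on Optimization}, 18(1):29--51, 2007.

\bibitem[Chen et~al.(2018)]{lag}
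T.~Chen, G.~B. Giannakis, T.~Sun, and W.~Yin.
LAG: Lazily aggregated gradient for communication-efficient distributed learning.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1805.09965.

\bibitem[Giles(2008)]{giles}
M.~B. Giles.
Multilevel Monte Carlo path simulation.
\emph{Operations Research}, 56(3):607--617, 2008.

\bibitem[Heinrich(2001)]{heinrich}
S.~Heinrich.
Multilevel Monte Carlo methods.
In \emph{Large-Scale Scientific Computing}, pages 58--67. Springer, 2001.

\bibitem[Hu et~al.(2021)]{hu}
Y.~Hu, X.~Chen, and N.~He.
On the bias-variance-cost tradeoff of stochastic optimization.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Ishikawa(2023)]{ishikawa}
K.~Ishikawa.
On the parallel complexity of multilevel Monte Carlo in stochastic gradient descent.
arXiv:2310.02402, 2023.

\bibitem[Kao and Lincoln(2004)]{kao}
C.-Y. Kao and B.~Lincoln.
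Simple stability criteria for systems with time-varying delays.
\emph{Automatica}, 40(8):1429--1434, 2004.

\bibitem[Li et~al.(2021)]{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2008.10898.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Sun et~al.(2019)]{sun}
T.~Sun, Y.~Sun, D.~Li, and Q.~Liao.
General proximal incremental aggregated gradient algorithms: Better and novel results under general scheme.
arXiv:1910.05093, 2019.

\bibitem[Tseng and Yun(2014)]{tseng}
P.~Tseng and S.~Yun.
Incrementally updated gradient methods for constrained and regularized optimization.
\emph{Journal of Optimization Theory and Applications}, 160(3):832--853, 2014.

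\bibitem[Zhu et~al.(2026)]{zhu}
F.~Zhu, R.~W. Heath~Jr., and A.~Mitra.
A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms.
arXiv:2602.05304, 2026.

\end{thebibliography}

\appendix

\section{Theoretical Analysis}\label{app:analysis}

The only result we quote is the textbook descent inequality \citep[Lemma~1.2.3]{nesterov}: if $\nabla F$ is $\Lambda$-Lipschitz on $\RR^m$, then $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac\Lambda2\|y-x\|^2$ for all $x,y$.

Put $v_t:=\nabla F(x_t)$.
For sequences of vectors or of numbers, we use the Euclidean inner product $\langle u,w\rangle_T:=\sum_{t=0}^{T-1}\langle u_t,w_t\rangle$ and its norm $\|\cdot\|_T$.

\begin{lemma}[Two Pathwise Inequalities]\label{lem:pathwise}
If Assumption~\ref{assum:smoothness} holds and $\alpha KL\le\frac12$, then every realization of \eqref{eq:algorithm} satisfies
\begin{align}
2\langle v,g\rangle_T&\le\tfrac2\alpha\bigl(F(x_0)-\Finf\bigr)+\tfrac12\|g\|_T^2,\label{eq:descent}\\
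\|v-g\|_T^2&\le2\|\eps\|_T^2+\tfrac12\|g\|_T^2.\label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
The gradient $\nabla F=\sum_\ell\nabla\Delta_\ell F$ is $KL$-Lipschitz and $KL\le\frac1{2\alpha}$, so the descent inequality gives
\[
F(x_{t+1})\le F(x_t)-\alpha\langle v_t,g_t\rangle+\tfrac\alpha4\|g_t\|^2.
\]
Summing over $t<T$ and using $F(x_T)\ge\Finf$ proves \eqref{eq:descent}.

Set $g_s:=0$ for $s<0$.
By \eqref{eq:delay}, we have $\|x_t-x_{\tau_\ell(t)}\|\le\alpha\sum_{j=1}^{p_\ell}\|g_{t-j}\|$, so \eqref{eq:split} and Assumption~\ref{assum:smoothness} give
\begin{equation}\label{eq:pointwise}
\|v_t-g_t\|\le\|\eps_t\|+\sum_\ell\sum_{j=1}^{p_\ell}\alpha L2^{-d\ell}\,\|g_{t-j}\|.
\end{equation}
Since $p_\ell2^{-d\ell}\le1$, the coefficients in the double sum total at most $\alpha KL\le\frac12$.
Each shifted sequence $t\mapsto\|g_{t-j}\|$ has $\|\cdot\|_T$-norm at most $\|g\|_T$.
The triangle inequality for $\|\cdot\|_T$ therefore yields $\|v-g\|_T\le\|\eps\|_T+\frac12\|g\|_T$.
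Squaring, with $(r+s)^2\le2r^2+2s^2$, proves \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add \eqref{eq:descent} and \eqref{eq:error}.
The left-hand sides sum to $\|v\|_T^2+\|g\|_T^2$, so $\|g\|_T^2$ cancels and
\begin{equation}\label{eq:pathwise}
\|v\|_T^2\le\tfrac2\alpha\bigl(F(x_0)-\Finf\bigr)+2\|\eps\|_T^2.
\end{equation}
Each batch is independent of the iterate at which it is evaluated, so $\EE\|\eps_{t,\ell}\|^2\le2^{-b\ell}M/N_\ell$ by Assumption~\ref{assum:variance}.
By Cauchy--Schwarz and \eqref{eq:Mprime}, $\EE\|\eps_t\|^2\le K\sum_\ell\EE\|\eps_{t,\ell}\|^2\le KM'$.
Now take expectations in \eqref{eq:pathwise} and divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $S\ge1$ and $\log(2T+1)\ge1$, we have $\alpha\le\frac1{12KL}$.
Theorem~\ref{thm:main} applies and gives the bound, because $2\le8$ and $2K\le24\ellmax+\frac{49}2$.
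The largest admissible step size is $\alpha=1/(12KL'\log(2T+1))$, and substituting it together with $M'=\Ocal(M/N)$ gives the rate.
\end{proof}

The proof is now complete, and the following two remarks are not needed for it.

\begin{remark}[A Smaller Variance Term]\label{rem:orthogonal}
Take two distinct levels $k,\ell$, named so that $\tau_k(t)\le\tau_\ell(t)$, and condition on all batches except the one drawn for level $\ell$ at step $\tau_\ell(t)$.
This fixes $x_{\tau_\ell(t)}$ and $\eps_{t,k}$, while $\eps_{t,\ell}$ has conditional mean zero.
Hence $\EE\langle\eps_{t,k},\eps_{t,\ell}\rangle=0$, and $\EE\|\eps_t\|^2=\sum_\ell\EE\|\eps_{t,\ell}\|^2\le M'$.
By \eqref{eq:pathwise}, Theorem~\ref{thm:main} holds with $2M'$ in place of $2KM'$.
\end{remark}

\begin{remark}[Relation to the Original Proof]
The error analysis in \citep{ishikawa} also starts from an estimate like \eqref{eq:pointwise}.
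It then replaces $\|g_s\|$ by $\|v_s-g_s\|+\|v_s\|$, which creates the recursion.
It also bounds the total coefficient at lag $j$ by a multiple of $1/j$, which creates the factor $\log T$.
Keeping $g$ until it cancels avoids the former, and adding the coefficients level by level avoids the latter.
\end{remark}

\end{document}
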